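# Minimax limits of linear estimation from averaged data, with applications to regression and on-policy value prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ávila Pires (2011) studies how to make the residual $\|A\theta-b\|$ small given only sample averages $\hat A$ and $\hat b$. His bounds decay as $1/\sqrt n$ and grow with the norm of the solution. We determine how far they can be improved in linear regression and on-policy value prediction. We use the Euclidean residual, $n$ bounded i.i.d. observations, and a fixed discount factor and confidence level. The linear model may be misspecified.

In dimension $d$, with a solution of $\ell_2$-norm at most $B\ge1$, the minimax loss over *all* functions of $(\hat A,\hat b)$ has order
$$n^{-1/2}\max\Big\{1,\ \min\big\{n^{1/6},\ d^{1/4},\ B^{1/2},\ (Bd)^{1/3}n^{-1/6}\big\}\Big\}.$$
When $d$ and $B$ are unrestricted, this is $n^{-1/3}$. An analysis that uses only the norms of $\hat A-A$ and $\hat b-b$ stops at $n^{-1/4}$, while one pass of TD(0) over the individual observations achieves $n^{-1/2}$. So forming the least-squares matrices loses a polynomial factor, whatever is done with them afterwards.

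Under an $\ell_1$-norm constraint in unrestricted dimension, the averages permit the rate $n^{-1/2}$ up to radius $n^{1/4}/\sqrt{\ln n}$, but not for radii of larger order than $n^{1/4}$.

# Chapter 1. Introduction

We set up the problem in Section 1.1 and describe our findings in Section 1.2. Section 1.3 explains the scope of the study, and Section 1.4 outlines the rest of the text.

## 1.1 Problem statement

Ávila Pires (2011), which we call *the thesis*, treats regression and value prediction as instances of one linear estimation problem. We use its sampling model with the range constants set to one. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\gamma\in[0,1)$ is a discount factor, and $H\doteq1/(1-\gamma)$.

**Assumption 1.1.1.** *The triples $(\varphi_t,y_t,\varphi'_t)$, $t=1,\dots,n$, are i.i.d. copies of $(\varphi,y,\varphi')$. The vectors $\varphi,\varphi'\in\mathbb R^d$ have the same distribution, and $\|\varphi\|\le1$ and $|y|\le1$ almost surely.*

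This assumption is in force everywhere except in Remark 4.2.1. With $\psi\doteq\varphi-\gamma\varphi'$, let
$$A\doteq\mathbb E[\varphi\psi^\top],\qquad b\doteq\mathbb E[\varphi y],\qquad C\doteq\mathbb E[\varphi\varphi^\top],$$
and let $\hat A,\hat b,\hat C$ be the corresponding sample averages. The loss is
$$L(\theta)\doteq\|A\theta-b\|.$$
The system $A\theta=b$ always has a solution $\theta^*$ (Lemma 2.0.1), so loss and excess loss coincide. For $B\in[1,\infty]$, let $\mathcal P(d,B)$ be the set of instances having a solution with $\|\theta^*\|\le B$.

An estimator is **average-based** if it is a measurable, possibly randomized, function of $\hat A$, $\hat b$, $\hat C$ and $\frac1n\sum_ty_t^2$. It may know $n$, $\gamma$ and the class of instances, and its computation is unrestricted.

## 1.2 Goals and contributions

At fixed confidence, Corollary 2.3.10 of the thesis gives $L(\hat\theta)=O((1+\|\theta^*\|_1)/\sqrt n)$. Two choices underlie this bound. The estimator sees only the averages, and the analysis sees only
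$$\Delta_A\doteq\|\hat A-A\|_F,\qquad\Delta_b\doteq\|\hat b-b\|.$$
Lower bounds are among the open questions of the thesis. Our goal is to find what each of the two choices costs.

### 1.2.1 Bounds

Define
$$\rho(n,d,B)\doteq n^{-1/2}\max\Big\{1,\ \min\big\{n^{1/6},\ d^{1/4},\ B^{1/2},\ (Bd)^{1/3}n^{-1/6}\big\}\Big\}.\tag{1.1}$$
For $d\ge n^{2/3}$ this equals $\min\{\sqrt{B/n},\,n^{-1/3}\}$.

We prove the following worst-case rates. For fixed $\gamma$ and fixed confidence above $2/3$, the upper and lower bounds agree up to constant factors.

| Information used | Rate on $\mathcal P(d,B)$ | $d$ and $B$ unrestricted |
|---|---|---|
| $\hat A,\hat b$, knowing only $\Delta_A,\Delta_b\le n^{-1/2}$ | $\min\{B/\sqrt n,\ n^{-1/4}\}$ | $n^{-1/4}$ |
| The averages of an i.i.d. sample | $\rho(n,d,B)$ | $n^{-1/3}$ |
| The individual observations | $n^{-1/2}$ | $n^{-1/2}$ |

Our main contribution is the middle row, and above all its lower bound (Theorem 2.3.1). To our knowledge, it is the first result showing that every function of the least-squares matrices is polynomially suboptimal for this problem.

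We also revisit $\ell_1$-penalization. With a smaller penalty weight, the estimator in Section 2.4.2 of the thesis satisfies
$$L(\hat\theta)=O\big(n^{-1/2}+\|\theta^*\|_1\,n^{-3/4}\sqrt{\ln n}\big).$$
Conversely, in high dimension no average-based estimator keeps the rate $n^{-1/2}$ on $\ell_1$-balls of radius much larger than $n^{1/4}$.

### 1.2.2 Analysis

The upper bounds for average-based estimators keep the thesis's division into a deterministic and a stochastic step. They use finer error measures than $\Delta_A$ and $\Delta_b$.

The lower bound uses a population with many small groups. To reach a small residual, an estimator must fit one coefficient per group. Doing so biases an equation shared by all groups, and the sign of the bias is that of a within-group covariance. A second subpopulation cancels this covariance in $\hat A$. The estimator therefore cannot tell in which direction to correct.

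## 1.3 Motivation

The matrices $\hat A$ and $\hat b$ are easy to store and merge, and many methods use nothing else. It is useful to know whether this compression is harmless.

We use the Euclidean residual because it is the choice $M=I$ in the thesis, which can be implemented without knowing $C$. Our results concern this loss, and we make no corresponding claim about prediction error.

## 1.4 Organization

Chapter 2 states the results. Chapters 3 and 4 interpret them for regression and reinforcement learning and discuss related work. Chapter 5 lists open questions, and Appendix A contains the proofs.

# Chapter 2. Core Results

The letter $K$ denotes an absolute constant whose value may change between occurrences. Let $S\doteq(A+A^\top)/2$, $\hat S\doteq(\hat A+\hat A^\top)/2$ and $\|v\|_S^2\doteq v^\top Sv$. For $\lambda>0$, let
$$S_\lambda\doteq S+\lambda I,\qquad\theta_\lambda\doteq(A+\lambda I)^{-1}b,\qquad g(\theta)\doteq(\hat A-A)\theta-(\hat b-b).$$

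The first lemma records the structure that the two applications add to a generic linear system. In particular, the noise at $\theta^*$ is small however large $\theta^*$ is.

**Lemma 2.0.1.** *We have $\mathbb E[\psi\psi^\top]\preceq2S$, $C\preceq HS$ and $|b^\top\theta|\le\sqrt H\|\theta\|_S$ for all $\theta$. The system $A\theta=b$ has a solution. For every solution $\theta^*$ and every $\lambda>0$,*
$$\|\theta_\lambda\|\le\min\big\{\|\theta^*\|,\tfrac12\sqrt{H/\lambda}\big\},\qquad\mathbb E\|g(\theta)\|^2\le6H/n\quad\text{for }\theta\in\{\theta^*,\theta_\lambda\}.$$

The second lemma lets us describe hard instances by the law of $(\varphi,y)$ alone.

**Lemma 2.0.2.** *Let $p$ be a distribution on finitely many states, each carrying a pair $(\varphi,y)$ with $\|\varphi\|\le1$ and $|y|\le1$. Suppose that a state with $\varphi=0$ has probability at least $1/2$. Then $p$ is stationary for a Markov chain whose transitions give $A=C$ and $\hat A=\hat C$ for every $\gamma$.*

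## 2.1 Deterministic analysis

### 2.1.1 What the error norms can give

We first find the best guarantee that follows from bounds on $\Delta_A$ and $\Delta_b$.

**Proposition 2.1.1.** *Let $0<\epsilon\le1$. On $\mathcal P(d,B)$, whenever $\Delta_A,\Delta_b\le\epsilon$, a minimizer $\hat\theta$ of $\|\hat A\theta-\hat b\|+\epsilon\|\theta\|$ satisfies*
$$L(\hat\theta)\le4\min\{B\epsilon,\sqrt{H\epsilon}\}.$$
*Conversely, for every map $(\hat A,\hat b)\mapsto\hat\theta$, there are an instance in $\mathcal P(d,B)$ and an input with $\Delta_A,\Delta_b\le\epsilon$ such that $L(\hat\theta)\ge\frac1{12}\min\{B\epsilon,\sqrt\epsilon\}$.*

### 2.1.2 Finer error measures

For the ridge estimator, the matrix error enters only through a product of two small quantities.

**Lemma 2.1.2.** *If $\hat S+\lambda I\succeq\frac12S_\lambda$, then $\hat\theta=(\hat A+\lambda I)^{-1}\hat b$ exists and*
$$L(\hat\theta)\le\lambda\|\theta_\lambda\|+\|g(\theta_\lambda)\|\Big(1+\frac2{\sqrt\lambda}\big\|(\hat A-A)S_\lambda^{-1/2}\big\|_F\Big).$$

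For the $\ell_1$ penalty, the weight needs to dominate only the columns of a filtered error matrix.

**Lemma 2.1.3.** *Let $F\doteq(\hat A-A)(A+\lambda I)^{-1}$. If $\|F\|\le\frac12$ and $\lambda\max_j\|Fe_j\|\le\mu$, then every minimizer $\hat\theta$ of $\|\hat A\theta-\hat b\|+\mu\|\theta\|_1$ satisfies*
$$L(\hat\theta)\le4\|g(\theta^*)\|+4\mu\|\theta^*\|_1.$$

## 2.2 Stochastic analysis

### 2.2.1 Estimators that use the averages

Applying moment bounds to the last two lemmas gives the following rates. We have not optimized the dependence on $H$ or $\delta$.

**Theorem 2.2.1.** *Let $0<\delta<1$, $\rho=\rho(n,d,B)$ and $\lambda=100H\delta^{-1/2}\max\{\rho^2,\rho/B\}$. For every instance in $\mathcal P(d,B)$, with probability at least $1-\delta$, the estimator $\hat\theta=(\hat A+\lambda I)^{-1}\hat b$ exists and*
$$L(\hat\theta)\le110H\rho/\delta.$$

**Theorem 2.2.2.** *Let $0<\delta<1$ and $\mu=K_1\delta^{-1}n^{-3/4}\sqrt{\ln(2n)}$, where $K_1$ is a suitable absolute constant. For every instance and every solution $\theta^*$, with probability at least $1-\delta$, the minimizers of $\|\hat A\theta-\hat b\|+\mu\|\theta\|_1$ satisfy*
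$$L(\hat\theta)\le\frac K\delta\Big(\sqrt{H/n}+\|\theta^*\|_1\,n^{-3/4}\sqrt{\ln(2n)}\Big).$$

### 2.2.2 An estimator that uses the observations

With access to the individual observations, both $d$ and $B$ disappear from the bound.

**Proposition 2.2.3.** *Let $\vartheta_1=0$, $\vartheta_{t+1}=\vartheta_t+\frac14(y_t-\psi_t^\top\vartheta_t)\varphi_t$ and $\bar\vartheta=\frac1n\sum_{t=1}^n\vartheta_t$. For every instance,*
$$\mathbb E[L(\bar\vartheta)^2]\le64H/n.$$
*Conversely, for every estimator there is an instance in $\mathcal P(d,1)$, with $\|\theta^*\|_1\le1$, on which $L(\hat\theta)\ge1/(8\sqrt n)$ with probability at least $1/3$.*

## 2.3 Lower bounds for average-based estimators

### 2.3.1 Statements

Our main theorem shows that no use of the averages improves on the rate in Theorem 2.2.1.

**Theorem 2.3.1.** *There is an absolute constant $c_1>0$ with the following property. For all $n,d\ge1$, $B\in[1,\infty]$, $\gamma\in[0,1)$ and every average-based estimator, some instance in $\mathcal P(d,B)$ has*
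$$\mathbb P\big(L(\hat\theta)\ge c_1\,\rho(n,d,B)\big)\ge1/3.$$

The same construction applies to $\ell_1$-balls.

**Theorem 2.3.2.** *There is an absolute constant $c_2>0$ with the following property. For all $n\ge1$, $R\ge1$, $d\ge n^{2/3}+2$, $\gamma\in[0,1)$ and every average-based estimator, some instance with $\|\theta^*\|_1\le R$ has*
$$\mathbb P\Big(L(\hat\theta)\ge c_2\max\big\{n^{-1/2},\ \min\{R^{2/5}n^{-3/5},\,n^{-1/3}\}\big\}\Big)\ge1/3.$$

This matches our upper bounds for $R\le n^{1/4}/\sqrt{\ln(2n)}$ and for $R\ge n^{2/3}$. Between these radii we do not determine the exact $\ell_1$ rate.

### 2.3.2 The hard instances

Fix an integer $m\ge1$ and a real number $s\ge1$, and put
$$\nu\doteq n/s^2,\qquad\kappa\doteq m/\nu,\qquad\tau\doteq m^{3/2}/\nu,\qquad\Gamma\doteq m^2/\nu.$$
We require $\tau\le1\le\Gamma$. Then
$$m\kappa=\tau\sqrt m=\Gamma,\qquad m\kappa^2=\tau^2,\qquad\kappa\le1/\Gamma,\qquad\Gamma\le m\le\nu.\tag{2.1}$$

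Let $0<c_0\le1/8$ and $c\in\{-c_0,c_0\}$. Independently, draw $\alpha_1,\dots,\alpha_m$ uniformly from $[-1,1]$, and draw $U_*,U_0,\dots,U_m$ from the density $p_U(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Set
$$\beta_j\doteq\frac{\tau U_j}4\ \ (1\le j\le m),\qquad\beta_0\doteq\frac{\tau U_0}4-\frac{2c}3,\qquad\omega\doteq\frac{1+U_*}2.$$

These parameters define an instance in dimension $m+2$, with coordinates $*,0,1,\dots,m$. Writing $w\doteq1/(8s^2)$, its states are as follows.

| State | Probability | $2\varphi$ | $y$ |
|---|---|---|---|
| group $j$, sign $z=\pm1$ | $\frac wm\cdot\frac{1+z\alpha_j}2$ | $e_j+ze_0-(\beta_j+c(z-\alpha_j))e_*$ | $0$ |
| offset | $w$ | $e_0-\beta_0e_*$ | $0$ |
| mask | $w$ | $\sqrt\omega\,e_*$ | $0$ |
| anchor | $1/8$ | $e_*/s$ | $1$ |
| null | the rest, at least $1/2$ | $0$ | $0$ |

All features have norm at most one, so Lemma 2.0.2 applies. The anchor forces $\theta_*$ to have order $s$. The offset state hides $c$ in the entry $\hat A_{0*}$, and the mask state hides $\beta_0$ in $\hat A_{**}$.

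Let $\mathbb P_c$ be the joint law of the parameters and the sample. The next three lemmas say that the solution is not too large, that the averages hide the sign of $c$, and that an accurate estimator would reveal this sign.

**Lemma 2.3.3.** *With $\mathbb P_c$-probability at least $1-\Gamma^{-2}$, we have $\|\theta^*\|\le10s\Gamma$ and $\|\theta^*\|_1\le10s\Gamma\sqrt m$.*

**Lemma 2.3.4.** *There is a random vector $T$ that determines $\hat A$, $\hat b$, $\hat C$ and $\sum_ty_t^2$ through a map that is the same for both signs of $c$. The laws of $T$ under the two signs are within total variation distance $K(c_0+1/\Gamma)$.*

**Lemma 2.3.5.** *There are $\eta>0$ and $\Gamma_0$, depending only on $c_0$, such that the following holds when $\Gamma\ge\Gamma_0$. For every estimator $\hat\theta(T)$ there is a statistic $Z(T)$ such that, for both signs of $c$,*
$$\mathbb P_c\Big(L(\hat\theta)\le\frac{\eta\,ms}{16n}\ \text{ and }\ cZ\le0\Big)\le\frac1{20}.$$

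# Chapter 3. Applications to regression

## 3.1 Formulation

Regression is the case $\gamma=0$. Then $L(\theta)$ is the norm of the gradient of the risk $\frac12\mathbb E[(\varphi^\top\theta-y)^2]$. Equivalently, it is the largest value of $\mathbb E[(u^\top\varphi)(\varphi^\top\theta-y)]$ over unit vectors $u$. In design-matrix notation, the averages are $X^\top X$, $X^\top y$ and $y^\top y$, divided by $n$.

## 3.2 Consequences and related work

These three statistics are sufficient in the Gaussian linear model. Theorem 2.3.1 measures their insufficiency when only boundedness is assumed. With $d$ and $B$ unrestricted, reaching loss $\epsilon$ takes $\Theta(\epsilon^{-3})$ observations from the averages and $\Theta(\epsilon^{-2})$ otherwise. In dimension $d\le n^{2/3}$, with $B=\infty$, keeping only the averages costs a factor of order $\sqrt d$ in sample size.

The lower bound covers least squares, ridge regression, the Lasso and the model selection scheme of the thesis, together with any bias correction computed from the averages. It does not cover cross-validation or the jackknife, which use more information.

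The closest upper bounds are those of the thesis and of Ávila Pires and Szepesvári (2012), who allow any norm as the penalty. The first half of Proposition 2.1.1 is their argument combined with Lemma 2.0.1.

Plug-in estimators are known to have a bias of order $d/n$. Lin et al. (2024) analyze it, survey its history, and reduce it with the jackknife. Designs with many small groups are a familiar source of such bias in instrumental variable estimation (Angrist et al., 1999), and we borrow that idea. Those works repair particular estimators using individual observations. Our theorem shows that the averages alone do not permit a repair.

Vaškevičius and Zhivotovskiy (2023) show that constrained least squares can lose a factor $\sqrt d$ in excess risk on bounded data. Their mechanism, large residuals on rare points of high leverage, suggested our parameter $s$. Jiang and Pananjady (2026) ask whether sample-average and stochastic approximation methods can be improved. Both works study the suboptimality of particular procedures, whereas our bound applies to all functions of the averages.

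The comparison of two mixtures and the cosine prior are standard lower-bound tools (Tsybakov, 2009).

# Chapter 4. Applications to reinforcement learning

## 4.1 Formulation

Let a state be drawn from a stationary distribution of the policy being evaluated. Let $\varphi$ be its feature vector, $y$ the reward, and $\varphi'$ the feature vector of the next state. Independent bounded transitions of this kind satisfy Assumption 1.1.1.

The loss is then the norm of the expected temporal difference (TD) update. Theorem 2.2.1 concerns regularized LSTD (Bradtke and Barto, 1996), and Proposition 2.2.3 concerns averaged TD(0).

## 4.2 Consequences

LSTD is commonly preferred to TD(0) for its efficient use of data. For this loss, the worst-case comparison goes the other way. TD(0) with step size $1/4$ has rate $n^{-1/2}$, while no processing of the LSTD matrices beats $n^{-1/3}$ in unrestricted dimension and norm. This includes the $\ell_1$-regularized variants of Kolter and Ng (2009) and Geist et al. (2012) when they are tuned from the averages.

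Our hard instances change with $n$, so there is no conflict with asymptotic results for a fixed instance.

**Remark 4.2.1** (about the off-policy case). The improvements over the thesis need $\varphi$ and $\varphi'$ to have the same law. Otherwise, for $\gamma>0$, take
$$d=1,\quad\epsilon=\tfrac1{8\sqrt n},\quad\varphi=\tfrac\gamma2,\quad y=\min\{1,\gamma\epsilon B\},\quad\varphi'\sim\mathrm{Bernoulli}(\tfrac12\pm\epsilon).$$
Then $A=\mp\gamma^2\epsilon/2$, $b=\gamma y/2$ and $|\theta^*|\le B$. The two losses of any $\theta$ sum to at least $2b$. By Pinsker's inequality, the two sample laws are within total variation distance $1/3$. So every estimator has, on one of the two instances, loss at least $\gamma^2\min\{1,B/\sqrt n\}/16$ with probability at least $1/3$.

## 4.3 Related work

The inequality $C\preceq HS$ goes back to Tsitsiklis and Van Roy (1997). Averaging with a constant step size gives eigenvalue-free bounds on prediction error (Bach and Moulines, 2013; Kobeissi and Berthier, 2026), which involve $\|\theta^*\|$. Angelopoulos et al. (2025) control average gradients by telescoping constant-step updates. Proposition 2.2.3 adapts that idea and serves as our benchmark.

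Mou et al. (2020) and Li et al. (2023) prove lower bounds for policy evaluation that hold for all estimators, so they do not separate the averages from the sample. Perdomo et al. (2023) study estimators built from moments and characterize when population moments identify an off-policy value function. In our problem the population moments determine the loss completely, and the obstacle is a finite-sample one.

# Chapter 5. Conclusion

In regression and on-policy prediction, the bounds of the thesis can be improved twice. A finer analysis reaches the rate (1.1) with the same inputs. Going further requires more than the averages, and the individual observations then remove all dependence on the dimension and on the norm of the solution.

## 5.1 Future work

1. What is the exact $\ell_1$ rate for radii between $n^{1/4}$ and $n^{2/3}$?
2. What is the rate when the averages of two, or of $k$, independent batches are available?
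3. Does the separation persist when the linear model is exactly correct, or when the data form a single trajectory?

# Appendix A. Proofs

Besides textbook inequalities, we use two published results.

**Fact A** (Pinelis, 1994, Theorem 4.1). *For independent centered random vectors $X_t$ in a Euclidean space and $p\ge2$,*
$$\mathbb E\Big\|\sum_tX_t\Big\|^p\le K^p\Big[p^{p/2}\Big(\sum_t\mathbb E\|X_t\|^2\Big)^{p/2}+p^p\sum_t\mathbb E\|X_t\|^p\Big].$$

**Fact B** (Ledoux et al., 2015, Proposition 3.1, rescaled). *Let $\xi$ be a centered real random variable with variance $\sigma^2>0$. Suppose that $\mathbb E[\xi f(\xi)]=\mathbb E[k(\xi)f'(\xi)]$ for all smooth test functions $f$. Then the quadratic Wasserstein distance satisfies*
$$W_2\big(\xi,\mathcal N(0,\sigma^2)\big)\le\sigma^{-1}\big(\mathbb E(k(\xi)-\sigma^2)^2\big)^{1/2}.$$

## A.1 Deterministic analysis

*Proof of Lemma 2.0.1.* Since $\varphi$ and $\varphi'$ have the same law,
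$$2S=\mathbb E[\psi\psi^\top]+(1-\gamma^2)C.$$
The Cauchy–Schwarz inequality gives $S\succeq(1-\gamma)C$ and $|b^\top\theta|\le\|\theta\|_C\le\sqrt H\|\theta\|_S$. If $A^\top v=0$, then $\|v\|_S=0$ and so $b^\top v=0$. Hence $b$ is in the range of $A$.

Next,
$$\|\theta_\lambda\|_S^2+\lambda\|\theta_\lambda\|^2=b^\top\theta_\lambda\le\sqrt H\|\theta_\lambda\|_S.$$
This gives $\|\theta_\lambda\|_S^2\le H$ and $\lambda\|\theta_\lambda\|^2\le H/4$. In the same way, $\|\theta^*\|_S^2\le H$.

Multiplying $A(\theta_\lambda-\theta^*)+\lambda\theta_\lambda=0$ by $(\theta_\lambda-\theta^*)^\top$ gives $\theta_\lambda^\top(\theta_\lambda-\theta^*)\le0$, so $\|\theta_\lambda\|\le\|\theta^*\|$. Finally,
$$n\,\mathbb E\|g(\theta)\|^2\le\mathbb E(\psi^\top\theta-y)^2\le2+4\|\theta\|_S^2,\tag{A.1}$$
which is at most $6H$ for both choices of $\theta$. □

*Proof of Lemma 2.0.2.* Call the given state $o$. Every other state moves to $o$. From $o$, move to $x\ne o$ with probability $p(x)/p(o)$, and otherwise stay. These probabilities sum to at most one, and $p$ is stationary. Every transition starts or ends at $o$, so $\varphi\varphi'^\top=0$. □

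*Proof of Proposition 2.1.1.* The true and empirical losses at $\theta$ differ by at most $\epsilon\|\theta\|+\epsilon$. Therefore $L(\hat\theta)\le L(\theta)+2\epsilon\|\theta\|+2\epsilon$ for every $\theta$. Apply this to $\theta^*$ and to $\theta_\epsilon$, using $L(\theta_\epsilon)=\epsilon\|\theta_\epsilon\|\le\frac12\sqrt{H\epsilon}$.

For the converse it suffices to take $d=1$. Let $b=\frac14\min\{B\epsilon,\sqrt\epsilon\}$ and $a\in\{\epsilon/4,\epsilon/2\}$. Let $(\varphi,y)$ equal $(\sqrt{2a},\,b\sqrt{2/a})$ or $(0,0)$ with equal probability. Both instances are in $\mathcal P(1,B)$, and $A=a$. The input $(\hat A,\hat b)=(\epsilon/2,b)$ is admissible for both. Since
$$2(\epsilon\theta/4-b)-(\epsilon\theta/2-b)=-b,$$
one of the two losses is at least $b/3$. □

*Proof of Lemma 2.1.2.* The symmetric part of $\hat A+\lambda I$ is positive definite, so the inverse exists. Put $u=\hat\theta-\theta_\lambda$ and $g=g(\theta_\lambda)$. Then $(\hat A+\lambda I)u=-g$, and
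$$\tfrac12\|u\|_{S_\lambda}^2\le\|g\|\|u\|\le\|g\|\|u\|_{S_\lambda}/\sqrt\lambda.$$
Thus $\|u\|_{S_\lambda}\le2\|g\|/\sqrt\lambda$. Because $u^\top Au\ge0$,
$$\|Au\|\le\|(A+\lambda I)u\|=\|g+(\hat A-A)u\|\le\|g\|+\|(\hat A-A)S_\lambda^{-1/2}\|_F\|u\|_{S_\lambda}.$$
Now use $A\hat\theta-b=Au-\lambda\theta_\lambda$. □

*Proof of Lemma 2.1.3.* Put $u=\hat\theta-\theta^*$, so that $L(\hat\theta)=\|Au\|$. The identity $(\hat A-A)u=FAu+\lambda Fu$ gives $\|(\hat A-A)u\|\le\frac12\|Au\|+\mu\|u\|_1$. Hence
$$\tfrac12\|Au\|\le\|\hat Au\|+\mu\|u\|_1\le\big(\|\hat A\hat\theta-\hat b\|+\mu\|\hat\theta\|_1\big)+\big(\|g(\theta^*)\|+\mu\|\theta^*\|_1\big).$$
The second bracket is the objective at $\theta^*$, so it bounds the first. □

## A.2 Stochastic analysis

*Proof of Theorem 2.2.1.* Write $\lambda=a\lambda_0$, where $a=100H/\sqrt\delta$ and $\lambda_0=\max\{\rho^2,\rho/B\}\ge1/n$. Put $d_0=\min\{d,1/\lambda_0\}$.

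By (1.1), at least one of the following holds:
$$n^2\rho^6\ge1,\qquad n^2\rho^4\ge d,\qquad n^2\rho^4\ge B^2,\qquad n^2\rho^3\ge Bd.$$
Each of them implies the first inequality in
$$d_0\le n^2\rho^2\lambda_0\le(n\lambda_0)^2.\tag{A.2}$$
The matrix $J\doteq SS_\lambda^{-1}$ satisfies $0\preceq J\preceq I$. Since $\operatorname{tr}S\le2$, it also satisfies $\operatorname{tr}J\le2d_0$.

We first check the hypothesis of Lemma 2.1.2. Write $W\doteq S_\lambda^{-1/2}(\hat S-S)S_\lambda^{-1/2}=\sum_tX_t$. The $X_t$ are independent, centered and symmetric, with $\|X_t\|\le4/(n\lambda)$. For $p=S_\lambda^{-1/2}\varphi$ and $q=S_\lambda^{-1/2}\psi$,
$$\Big(\frac{pq^\top+qp^\top}2\Big)^2\preceq\frac{\|q\|^2pp^\top+\|p\|^2qq^\top}2\preceq\frac{4pp^\top+qq^\top}{2\lambda}.$$
By Lemma 2.0.1, $\Sigma\doteq\sum_t\mathbb EX_t^2\preceq3HJ/(n\lambda)$. Expanding $W^4$ and using $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for symmetric $X,Y$, we obtain
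$$\mathbb E\operatorname{tr}W^4\le3\operatorname{tr}\Sigma^2+\frac{16}{(n\lambda)^2}\operatorname{tr}\Sigma\le\frac{150H^2d_0}{(n\lambda)^2}\le\frac{150H^2}{a^2}.$$
So $\|W\|\le1/2$, which implies the hypothesis, except with probability $\delta/3$.

Next, $\mathbb E\|(\hat A-A)S_\lambda^{-1/2}\|_F^2\le2\operatorname{tr}J/n\le4d_0/n$. By Markov's inequality, except with probability $2\delta/3$,
$$\|(\hat A-A)S_\lambda^{-1/2}\|_F^2\le\frac{12d_0}{n\delta},\qquad\|g(\theta_\lambda)\|^2\le\frac{18H}{n\delta}.$$
Also $\lambda\|\theta_\lambda\|\le\min\{\lambda B,\sqrt{H\lambda}\}\le a\rho$. Lemma 2.1.2 and (A.2) now give
$$L(\hat\theta)\le a\rho+5\rho\sqrt{H/\delta}+30\rho\sqrt{H/a}\,/\delta\le110H\rho/\delta.\qquad□$$

*Proof of Theorem 2.2.2.* We apply Lemma 2.1.3 with $\lambda=8/\sqrt{n\delta}$. Put $x=n\lambda\ge8$. Since $\|(A+\lambda I)^{-1}\|\le1/\lambda$,
$$\mathbb E\|F\|_F^2\le4/(n\lambda^2)=\delta/16.$$
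Thus $\|F\|\le1/2$ except with probability $\delta/4$.

Let $v_j=(A+\lambda I)^{-1}e_j$. Then $\|v_j\|_S^2=e_j^\top v_j-\lambda\|v_j\|^2\le1/(4\lambda)$. The column $Fe_j$ is a sum of $n$ independent centered vectors of norm at most $4/x$. Its second moment $\sigma_j^2$ satisfies
$$\sigma_j^2\le2\|v_j\|_S^2/n\le1/x,\qquad\sum_j\sigma_j^2=\mathbb E\|F\|_F^2\le1.$$
Fact A with $p=\ln x\ge2$ yields
$$\mathbb E\max_j\|Fe_j\|^p\le K^p\sum_j\sigma_j^2\Big[p^{p/2}x^{-(p-2)/2}+p^p(4/x)^{p-2}\Big]\le\Big(K\sqrt{\frac{\ln x}x}\Big)^p,$$
where we used $x^{1/p}=e$. Except with probability $\delta/4$, therefore,
$$\lambda\max_j\|Fe_j\|\le K\lambda\sqrt{\frac{\ln x}{x\delta}}\le K_1\delta^{-1}n^{-3/4}\sqrt{\ln(2n)}.$$
Finally, $\|g(\theta^*)\|^2\le12H/(n\delta)$ except with probability $\delta/2$. □

*Proof of Proposition 2.2.3.* Put $D_t=(y_t-\psi_t^\top\vartheta_t)\varphi_t$ and $x_t=\|\vartheta_t\|_S$. Given the past, $D_t$ has mean $b-A\vartheta_t$. By (A.1), its second moment is at most $2+4x_t^2$. Hence
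$$\mathbb E\big[\|\vartheta_{t+1}\|^2-\|\vartheta_t\|^2\mid\vartheta_t\big]\le\tfrac12(\sqrt Hx_t-x_t^2)+\tfrac1{16}(2+4x_t^2)\le\tfrac58H-\tfrac18x_t^2.$$
Summing gives $\mathbb E\|\vartheta_{n+1}\|^2\le\frac58Hn$ and $\sum_t\mathbb Ex_t^2\le5Hn$. Since $\sum_tD_t=4\vartheta_{n+1}$,
$$n(b-A\bar\vartheta)=4\vartheta_{n+1}-\sum_t\big(D_t-(b-A\vartheta_t)\big).$$
The last sum is a martingale with second moment at most $22Hn$. The upper bound follows from $\sqrt{10}+\sqrt{22}\le8$.

For the converse, let $(\varphi,y)=(0,0)$ with probability $1/2$. Otherwise let $\varphi=e_1$, and let $y\in\{-1,1\}$ have mean $\pm\epsilon$, where $\epsilon=1/(4\sqrt n)$. The two losses are $\frac12|\theta_1\mp\epsilon|$, so they cannot both be below $\epsilon/2$. The sample laws have Kullback–Leibler divergence at most $1/12$, and hence total variation distance below $1/3$. This proves the claim. □

## A.3 Lower bounds

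In this section, $j$ ranges over $1,\dots,m$, and $\beta$ denotes $(\beta_1,\dots,\beta_m)$.

### A.3.1 The population system

Write $\theta=2sx$, $G=(4/w)A$ and $\hat G=(4/w)\hat A$. Since $b=e_*/(16s)$,
$$L(\theta)=\frac{\|r\|}{16s},\qquad r\doteq Gx-e_*.\tag{A.3}$$
Let $v=\frac1m\sum_j(1-\alpha_j^2)$. Splitting each group's contribution into its squared mean and its variance gives
$$x^\top Gx=\frac1m\sum_j(x_j+\alpha_jx_0-\beta_jx_*)^2+v(x_0-cx_*)^2+(x_0-\beta_0x_*)^2+(1+\omega)x_*^2.$$
Differentiating, we find
$$mr_j=x_j+\alpha_jx_0-\beta_jx_*,\qquad Q\begin{pmatrix}x_0\\x_*\end{pmatrix}=\begin{pmatrix}r_0-\sum_j\alpha_jr_j\\1+r_*+\sum_j\beta_jr_j\end{pmatrix},\tag{A.4}$$
where
$$Q=\begin{pmatrix}1+v&-q\\-q&1+\omega+c^2v+\beta_0^2\end{pmatrix},\qquad q=cv+\beta_0=\frac{\tau U_0}4+c\Big(v-\frac23\Big).$$
The diagonal entries of $Q$ lie in $[1,3]$, and $|q|\le1/2$. So $Q\succeq\frac12I$, and the lower right entry of $Q^{-1}$ is at least $1/3$.

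Suppose that $\|r\|\le\eta\kappa$ with $\eta\le1/72$. Since $\kappa\sqrt m=\tau\le1$, the vector on the right of (A.4) is within distance $3\eta$ of $(0,1)^\top$. Therefore
$$\|r\|\le\eta\kappa\quad\Longrightarrow\quad|x_0|\le3\ \text{ and }\ \tfrac14\le x_*\le3.\tag{A.5}$$

*Proof of Lemma 2.3.3.* We have $\mathbb Ev=2/3$ and $\operatorname{Var}v\le1/m$. So $|v-2/3|\le\tau$ except with probability $1/(m\tau^2)=\Gamma^{-2}$. In that case $|q|\le\tau/2$.

Setting $r=0$ in (A.4) gives $|x_*|\le2$, then $|x_0|\le\tau$, and then $|x_j|\le2\tau$. Hence $\|x\|\le3+2\Gamma\le5\Gamma$ and $\|x\|_1\le3+2m\tau\le5\Gamma\sqrt m$. Multiply by $2s$. □

### A.3.2 Conditioning on the states

Let $\mathcal S$ record the name of each observed state, including its group and sign but not its feature vector. For a randomized estimator, include its independent seed in $\mathcal S$. The law of $\mathcal S$ does not depend on $c$.

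Let $N_j$ be the number of observations in group $j$. Let $\hat\alpha_j$ be their average sign, with $\hat\alpha_j=0$ if $N_j=0$. Let $N_0$, $N_*$ and $N_a$ count the offset, mask and anchor observations. Since $N_j$ is binomial with mean $1/(8\kappa)$,
$$\mathbb E\frac1{(N_j+2)^2}\le\mathbb E\frac1{(N_j+1)(N_j+2)}\le64\kappa^2.\tag{A.6}$$

Given $\mathcal S$, all the variables $\alpha_j$ and $U_*,U_0,\dots,U_m$ are independent, and the $U$'s keep their original law. If $N_j^\pm$ count the two signs in group $j$, the conditional density of $\alpha_j$ is proportional to $(1+\alpha)^{N_j^+}(1-\alpha)^{N_j^-}$. Define
$$\tilde\alpha_j=\frac{N_j\hat\alpha_j}{N_j+2},\qquad\xi_j=\alpha_j-\tilde\alpha_j,\qquad k_j=\frac{1-\alpha_j^2}{N_j+2}.$$
Integration by parts gives, for every smooth $f$,
$$\mathbb E[\xi_jf(\alpha_j)\mid\mathcal S]=\mathbb E[k_jf'(\alpha_j)\mid\mathcal S].\tag{A.7}$$
In particular,
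$$\mathbb E[\xi_j\mid\mathcal S]=0,\qquad\mathbb E[\xi_j^2\mid\mathcal S]=\mathbb E[k_j\mid\mathcal S]\le\frac1{N_j+2},\qquad\mathbb E[\xi_j^4\mid\mathcal S]\le\frac3{(N_j+2)^2}.\tag{A.8}$$

### A.3.3 The averages hide the sign

*Proof of Lemma 2.3.4.* Let $V=\sum_jN_j(1-\hat\alpha_j^2)$, and define
$$Y_j=\beta_j+c(\hat\alpha_j-\alpha_j),\qquad Y_0=N_0\beta_0+cV,\qquad Y_*=N_0\beta_0^2+N_*\omega.$$
We take $T=(\mathcal S,Y_1,\dots,Y_m,Y_0,Y_*)$.

The vector $\hat b$, the sum $\sum_ty_t^2$, and the entries of $\hat A=\hat C$ outside row and column $*$ are functions of $\mathcal S$. The remaining entries are
$$4n\hat A_{j*}=-N_jY_j,\qquad4n\hat A_{0*}=-\sum_jN_j\hat\alpha_jY_j-Y_0,$$
$$4n\hat A_{**}=\sum_jN_jY_j^2+c_0^2V+Y_*+N_a/s^2.$$
This proves the first claim.

Given $\mathcal S$, the variables $Y_1,\dots,Y_m$ and the pair $(Y_0,Y_*)$ are independent, so we may treat them separately. Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. It is jointly convex and subadditive over products, and $\mathsf h$ bounds total variation. For $U\sim p_U$ and any real $a$,
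$$\mathsf h^2(U,U+a)\le a^2\int\big((\sqrt{p_U})'\big)^2=\pi^2a^2/4.\tag{A.9}$$

*The groups.* Condition on $\mathcal S$, and let $\sigma_j^2$ be the variance of $\xi_j$. By (A.8), $k_j$ has mean $\sigma_j^2$. It is a $2/(N_j+2)$-Lipschitz function of $\alpha_j$, so its standard deviation is at most $2\sigma_j/(N_j+2)$. Fact B gives
$$W_2\big(\xi_j,\mathcal N(0,\sigma_j^2)\big)\le2/(N_j+2).$$
Put $\epsilon_j=\hat\alpha_j-\alpha_j=(\hat\alpha_j-\tilde\alpha_j)-\xi_j$. Since $|\hat\alpha_j-\tilde\alpha_j|\le2/(N_j+2)$ and the Gaussian law is symmetric,
$$W_2(\epsilon_j,-\epsilon_j)\le8/(N_j+2).$$

The two conditional laws of $Y_j$ are those of $\tau U_j/4\pm c_0\epsilon_j$. Couple the laws of $\epsilon_j$ and $-\epsilon_j$ optimally, and apply convexity and (A.9). The squared Hellinger distance is then at most $Kc_0^2/(\tau^2(N_j+2)^2)$. Summing over $j$ and using (A.6), the groups contribute at most
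$$Kc_0\sqrt{m\kappa^2/\tau^2}=Kc_0$$
to the expected conditional total variation distance.

*The pair $(Y_0,Y_*)$.* The counts $N_0$ and $N_*$ are binomial with mean $\nu/8$. Both lie in $[\nu/16,\nu/4]$ except with probability $K/\nu\le K/\Gamma$. Condition on a value of $\mathcal S$ for which they do. We have
$$Y_0=N_0\tau U_0/4+c\big(V-\tfrac23N_0\big).$$
By (A.9), the two versions of $Y_0$ can be coupled to agree except with probability $Kc_0|V-\frac23N_0|/(\nu\tau)$.

When they agree, the two values of $\beta_0$ lie in $[-1/3,1/3]$ and differ by $2c_0V/N_0$. Using (A.9) for $U_*$, the versions of $Y_*$ can then be coupled to agree except with probability $Kc_0V/\nu$. Since $\mathbb EV\le\nu/8$, it remains to show that $\mathbb E|V-\frac23N_0|\le K\nu\tau$.

Write $j(t)$ and $z_t$ for the group and sign of observation $t$. Then
$$V=\sum_{t\text{ in a group}}(z_t-\alpha_{j(t)})^2-\sum_jN_j(\hat\alpha_j-\alpha_j)^2.$$
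The second sum is nonnegative and has mean at most $m$. Given the $\alpha_j$, the first has mean $\nu v/8$ and variance at most $K\nu$. Also $\mathbb E|v-2/3|\le m^{-1/2}$ and $\mathbb E|N_0-\nu/8|\le\sqrt\nu$. By (2.1),
$$\mathbb E\big|V-\tfrac23N_0\big|\le K\big(m+\sqrt\nu+\nu/\sqrt m\big)\le K\nu\tau.\qquad□$$

### A.3.4 A small residual reveals the sign

*Proof of Lemma 2.3.5.* Let $x=\hat\theta/(2s)$, and define
$$Z=2x_0+\frac1m\sum_j\tilde\alpha_jx_j+\hat G_{0*}x_*.$$
This is the same function of $T$ for both signs.

Now fix $c$, and set
$$u_j=x_j+\tilde\alpha_jx_0-(\beta_j-c\xi_j)x_*=mr_j-\xi_j(x_0-cx_*).\tag{A.10}$$
Because $\beta_j-c\xi_j=Y_j-c(\hat\alpha_j-\tilde\alpha_j)$, the vector $u$ is a function of $T$.

Compare $Z$ with $r_0=2x_0+\frac1m\sum_j\alpha_jx_j+G_{0*}x_*$, and substitute for $x_j$ from (A.10). This gives the identity
$$mZ=cx_*\|\xi\|^2+mr_0-\langle\xi,u\rangle+x_0\langle\xi,\tilde\alpha\rangle-x_*\langle\xi,\beta\rangle+m(\hat G_{0*}-G_{0*})x_*.\tag{A.11}$$
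We show that the first term on the right dominates when $r$ is small. Assume $\Gamma\ge4$.

*The first term.* Condition only on $N_1,\dots,N_m$. The $\xi_j$ are then independent, and each $\alpha_j$ is still uniform. By (A.8), the conditional mean of $\|\xi\|^2$ is
$$\frac23\sum_j\frac1{N_j+2}\ge\frac23\cdot\frac{m^2}{\sum_jN_j+2m}.$$
This is at least $2\Gamma/3$ when $\sum_jN_j\le\nu/4$, an event that fails with probability at most $K/\nu$. By (A.6) and (A.8), the expected conditional variance of $\|\xi\|^2$ is at most $192m\kappa^2\le192$. Hence
$$\mathbb P_c\big(\|\xi\|^2<\Gamma/2\big)\le K/\Gamma.\tag{A.12}$$

*The last three terms.* By (A.6) and (A.8), $\mathbb E\|\xi\|^2\le8\Gamma$. Given $\mathcal S$ and $\beta$, the $\xi_j$ are independent and centered. So $\langle\xi,\tilde\alpha\rangle$ and $\langle\xi,\beta\rangle$ also have second moments at most $8\Gamma$.

Given the parameters, $nw\hat G_{0*}$ is a sum of $n$ independent terms. Each is bounded by $1/2$ in absolute value and is nonzero with probability at most $2w$. Thus $m^2\,\mathbb E(\hat G_{0*}-G_{0*})^2\le4\Gamma$. Except with probability $1/100$, therefore,
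$$\|\xi\|+|\langle\xi,\tilde\alpha\rangle|+|\langle\xi,\beta\rangle|+m|\hat G_{0*}-G_{0*}|\le K\sqrt\Gamma.\tag{A.13}$$

*The term $\langle\xi,u\rangle$.* The estimator controls $u$, so we must show that no function of $T$ aligns well with $\xi$. For smooth $f$, apply (A.7) and then integrate by parts in $U_j$:
$$\mathbb E[\xi_jf(Y_j)\mid\mathcal S]=-c\,\mathbb E[k_jf'(Y_j)\mid\mathcal S]=\frac{4c}\tau\,\mathbb E\Big[k_j\frac{p_U'(U_j)}{p_U(U_j)}f(Y_j)\Bigm|\mathcal S\Big].$$
Since $\mathbb E(p_U'/p_U)^2=\pi^2$, the right side is at most
$$\frac{4\pi c_0}{\tau(N_j+2)}\,\mathbb E[f(Y_j)^2\mid\mathcal S]^{1/2}$$
in absolute value. Smooth functions are dense in $L^2$. Therefore $\mu_j\doteq\mathbb E[\xi_j\mid T]=\mathbb E[\xi_j\mid\mathcal S,Y_j]$ satisfies
$$\mathbb E[\mu_j^2\mid\mathcal S]\le\frac{(4\pi c_0)^2}{\tau^2(N_j+2)^2}.$$
By (A.6), $\sum_j\mathbb E\mu_j^2\le Km\kappa^2/\tau^2=K$.

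Given $T$, the $\xi_j$ remain independent, and their variances are at most one. For any $T$-measurable vector $e$ with $\|e\|\le1$, it follows that
$$\mathbb E\langle\xi,e\rangle^2\le1+\sum_j\mathbb E\mu_j^2\le K.$$
Take $e=u/\|u\|$, or $e=0$ if $u=0$. Except with probability $1/100$,
$$|\langle\xi,u\rangle|\le K\|u\|.\tag{A.14}$$

*Conclusion.* Suppose that $\|\xi\|^2\ge\Gamma/2$, that (A.13) and (A.14) hold, and that $L(\hat\theta)\le\eta ms/(16n)$ with $\eta\le1/72$. By (A.3), $\|r\|\le\eta\kappa$. Then (A.5) applies, and (A.10) gives $\|u\|\le\eta\Gamma+4\|\xi\|$. From (A.11),
$$\big|mZ-cx_*\|\xi\|^2\big|\le K(\eta\Gamma+\sqrt\Gamma),\qquad\text{while}\qquad x_*\|\xi\|^2\ge\Gamma/8.$$
If $\eta$ is small enough and $\Gamma_0$ large enough in terms of $c_0$, this forces $cZ>0$. The exceptional events have total probability at most $K/\Gamma+2/100$, which is at most $1/20$ after increasing $\Gamma_0$. □

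### A.3.5 Choice of parameters

Fix $c_0$, and then an absolute constant $\Gamma_1\ge\max\{\Gamma_0,5\}$, so that the distance in Lemma 2.3.4 is at most $1/10$ whenever $\Gamma\ge\Gamma_1$.

Take any average-based estimator and its statistic $Z$. The two probabilities $\mathbb P_c(cZ\le0)$ sum to at least $0.9$, so one of them is at least $0.45$. For that sign, Lemmas 2.3.3 and 2.3.5 show that, with probability at least $0.35$, the norm bounds hold and the loss exceeds $\eta ms/(16n)$.

Averaging over the parameters, we conclude the following. **Whenever $s\ge1$, $\tau\le1$ and $\Gamma\ge\Gamma_1$, some instance in dimension $m+2$ satisfies**
$$\|\theta^*\|\le\frac{10m^2s^3}n,\qquad\|\theta^*\|_1\le\frac{10m^{5/2}s^3}n,\qquad\mathbb P\Big(L(\hat\theta)>\frac{\eta\,ms}{16n}\Big)\ge\frac13.\tag{A.15}$$
Padding the features with zeros gives the same statement in any larger dimension.

*Proof of Theorem 2.3.1.* Let
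$$h=\tfrac15\min\{n^{1/6},\,d^{1/4},\,B^{1/2},\,(Bd)^{1/3}n^{-1/6}\}.$$
If $h^2<\Gamma_1$, then $\rho\le K/\sqrt n$, and the converse in Proposition 2.2.3 suffices.

Otherwise, take
$$m=\lfloor\min\{h\sqrt n,\ d-2\}\rfloor,\qquad s=h\sqrt n/m\ge1.$$
Then $m\ge\frac12\min\{h\sqrt n,d\}$. The first two terms in the definition of $h$ give $m\ge h^4$, and the last two give $m\ge10h^3\sqrt n/B$. Consequently,
$$\Gamma=h^2\ge\Gamma_1,\qquad\tau=\frac{h^2}{\sqrt m}\le1,\qquad\frac{10m^2s^3}n=\frac{10h^3\sqrt n}m\le B.$$
Since $ms/n=h/\sqrt n=\rho/5$, the theorem follows from (A.15). □

*Proof of Theorem 2.3.2.* Take $s=1$ and $m=\lfloor\min\{n^{2/3},(Rn/10)^{2/5}\}\rfloor$, so that $\tau\le1$.

If $m^2\ge\Gamma_1n$, then (A.15) gives an instance with $\|\theta^*\|_1\le R$ and loss above $\eta m/(16n)$ with probability at least $1/3$. This is the claimed order. Otherwise the claimed rate is at most $K/\sqrt n$, and the converse in Proposition 2.2.3 applies. □
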